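# Exact Deviation Exponents and a Limit Shape for Stable Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares for a stable Gaussian AR($n$) process of large order, from $N\gtrsim n\log n$ samples. Let $a$ and $\hat a$ be the true and fitted polynomials. We find the exact exponential rate of the deviation probabilities of $\hat a/a$ at a given frequency. The poles enter only through the group delay $\tau$ of an associated all-pass filter. When $(\max\tau)\log n/N\to r^2$, the Nyquist curve of $\hat a/a$ fills the convex hull of $\{e^s:|s|\le r\}$. This gives the exact uniform error of the autoregressive spectral estimator, which has a transition at $r=1$.

## 1 Introduction

An autoregressive (AR) model of high order is seldom read coefficient by coefficient. Spectral estimation, speech coding and control design use its frequency response. Each value of the fitted polynomial on the unit circle is a linear combination of the estimated parameters.

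González and Rojas (2020) bounded the deviation probability of a fixed linear combination, in order to explain which processes and directions are easy to learn. Their bound decays exponentially in $\sqrt N$ and depends on the variance and peak spectrum of the process. For the combinations that make up the frequency response, this suggests two questions. What is the true exponent, and how does it depend on the poles? And when there are so many frequencies that rare deviations occur at some of them, what does the fitted response look like?

We answer both questions for large $n$:

- we prove a large deviation principle for the relative frequency response, with an explicit rate function and a speed determined by the poles;
- we find the limit shape of the whole response when $N$ is of order $n\log n$, and with it the exact uniform error of the spectral estimate.

Sections 2 and 3 cover earlier work and notation. Section 4 sets up the problem, and Section 5 derives the main results from four lemmas. The key lemma is proved in Section 6, and Section 7 concludes. The remaining proofs are in the Appendix.

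## 2 Relation to prior work

Berk (1974) proved asymptotic normality of the AR spectral estimator when $n^3/N\to0$, and An et al. (1982) obtained uniform convergence for slowly growing orders. For fixed $n$, the asymptotic variance involves the function $\tau$ used here (Xie and Ljung, 2004; Ninness and Hjalmarsson, 2004). These results describe the Gaussian regime, which corresponds to the quadratic part of our rate function at its minimum.

Bercu et al. (1997) found the large deviation rate for AR(1). Moderate deviations in fixed dimension are treated by Jongeneel et al. (2021). Non-asymptotic upper bounds are given by Goldenshluger and Zeevi (2001) and González and Rojas (2020), and surveyed by Ziemann et al. (2023). Djehiche et al. (2021) show that lagged white noise has a well-conditioned sample covariance when $N\ge Cn\log n$ with $C$ large. These bounds do not identify an exponent or a limit in our regime. We are not aware of an earlier result that does.

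Several of our tools are classical. We use the displacement structure of least squares matrices (Friedlander et al., 1979), the normalized lattice (Lee et al., 1981), and the matrix Szegő recursion (Delsarte et al., 1978). Bounding a probability through the entropy of the conditioned law follows Csiszár (1984). The link between Szegő-type identities and large deviations is developed by Gamboa et al. (2016).

## 3 Notation

The unit circle is $\mathbb T$, and $\int$ refers to normalized arc length. A sequence $(v_t)$ is identified with $\sum v_tz^t$, so filtering is multiplication. We write $\|\cdot\|$ and $u^*v=\langle v,u\rangle$ for the $L^2$ norm and inner product, and $\|\cdot\|_\infty$ for the supremum on $\mathbb T$. The projection $P_I$ keeps the coefficients with index in $I$. The range of $P_{\ge0}$ is $H^2$, and $\mathcal P_k$ denotes the polynomials of degree at most $k$. Limits are taken as $n\to\infty$, and $c,C$ are positive constants independent of $n$.

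## 4 Problem formulation and preliminary result

Let $y_t=\theta_1y_{t-1}+\dots+\theta_ny_{t-n}+e_t$ be stationary, with real coefficients and independent $e_t\sim\mathcal N(0,\sigma^2)$. Let $\hat\theta$ be the least squares estimate from $y_1,\dots,y_N$. Put
$$a(z)=1-\sum_j\theta_jz^j=\prod_j(1-p_jz),\qquad \hat a(z)=1-\sum_j\hat\theta_jz^j,\qquad F=\hat a/a .$$
Throughout, for fixed $\varrho<1$ and $c_0>0$, we assume
$$\max_j|p_j|\le\varrho,\qquad N\ge c_0\,n\log n. \tag{1}$$
The poles may otherwise change arbitrarily with $n$. Define
$$\tau(z)=\sum_j\frac{1-|p_j|^2}{|1-p_jz|^2},\qquad \Omega(r)=\operatorname{conv}\{e^s:|s|\le r\},\qquad \mathcal I(\xi)=\min\{r^2:\xi\in\Omega(r)\}.$$
On $\mathbb T$ we have $cn\le\tau\le Cn$, and $\tau$ is $Cn$-Lipschitz. The compact set $\Omega(r)$ lies in the interior of $\Omega(r')$ for $r<r'$, and $\mathcal I$ is continuous on $\mathbb C$.

**The space of filters.** Take $\sigma=1$, and shift time so that the residuals are indexed by $W=\{1,\dots,T\}$, where $T=N-n$. Put $L=T/n$ and
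$$\Theta(z)=z\prod_j\frac{z-\bar p_j}{1-p_jz},\qquad \mathcal K=\mathcal P_n/a=H^2\ominus\Theta H^2,\qquad \kappa_\zeta(z)=\frac{1-\overline{\Theta(\zeta)}\Theta(z)}{1-\bar\zeta z}.$$
Here $\kappa_\zeta$ is the reproducing kernel of $\mathcal K$. At $\lambda\in\mathbb T$, the phase of $\Theta$ has derivative $\|\kappa_\lambda\|^2=\tau(\lambda)+1$.

Let $\varrho_1=(1+\varrho)/2$. Since $\|\kappa_\zeta\|\le C^n$ on $|\zeta|=1/\varrho_1$, Cauchy's estimate gives an integer $m=O(n)$, with $m\ge2\max\tau$, such that
$$|f_j|\le e^{-n}\varrho_1^{\,j-m}\|f\|\qquad(f\in\mathcal K,\ j\ge m). \tag{2}$$
Set $S=T+m$. Then $F$ minimizes $q(f)=S^{-1}\|P_W(fe)\|^2$ over $f\in\mathcal K$ with $f(0)=1$.

We also use $\mathcal P_k$ in place of $\mathcal K$, always with $\frac12\min\tau\le k<m$. This is the same construction with $k$ poles at the origin. The corresponding minimizer is denoted $F_k$.

An estimate holds *with overwhelming probability* (w.o.p.) if, for each $\gamma$, it holds with probability at least $1-e^{-\gamma L}$ for large $n$, with constants depending on $\gamma$. By (1), polynomially many such events may be intersected.

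**Restoring shift invariance.** We add a slack variable at each end of the window. Let $\Pi$ project $L^2(\mathbb T)^3$ onto $\mathcal H=\mathcal K\oplus\ell^2(t>T)\oplus\ell^2(t\le0)$. Put
$$x=S^{-1/2}P_{(-m,T]}e,\qquad x^+=P_{>T-m}x,\qquad x^-=P_{\le0}x,\qquad h=P_{[-m,m]}(|x|^2-1),$$
$$\mathsf H=\begin{bmatrix}h&\overline{x^+}&\overline{x^-}\\x^+&0&0\\x^-&0&0\end{bmatrix},\qquad \mathbb H=\Pi\mathsf H\Pi,\qquad \mathbb G=I+\mathbb H,\qquad \mathcal Q(v)=v^*\mathbb Gv .$$
When $\mathcal K=\mathcal P_k$,
$$\mathcal Q(f,g,g')=\|fx+g+g'\|^2,\qquad \min_{g,g'}\mathcal Q(f,g,g')=q(f). \tag{3}$$
For general $\mathcal K$, (2) shows that (3) holds up to forms of exponentially small norm, provided $\|\mathsf H\|_\infty\le C$ and $\sum_{i\ge0}\varrho_1^i|e_{-m-i}|\le\sqrt S$. Both conditions hold w.o.p., the first by Section 6. All other factors below are polynomial in $n$, so we omit these errors.

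**Regular forms.** For a positive form $q$ on $\mathcal K$, its *fit* $F$ is the minimizer subject to $f(0)=1$. Its *kernel* $K_\lambda\in\mathcal K$ is defined by $q(f,K_\lambda)=f(\lambda)$. We call the form *regular* if, uniformly in $z,\lambda\in\mathbb T$ and $C/n\le\delta\le1/2$,

- **(R1)** $c\|f\|^2\le q(f)\le C\|f\|^2$ and $\|F\|_\infty\le C$;
- **(R2)** $|K_\lambda(z)|\le C\min\{n,|z-\lambda|^{-1}\}$;
- **(R3)** $\big|\overline{F(\lambda)}-\delta K_\lambda((1-\delta)\lambda)\big|\le C(n\delta)^{-1/2}+o(1)$.

**Proposition 1.** *Fix a small $\eta>0$. If two regular forms, possibly on different spaces, satisfy $\|K_\lambda-K'_\lambda\|\le\eta\sqrt n$, then $|F(\lambda)-F'(\lambda)|\le C\sqrt\eta+o(1)$.*

*Proof.* Every $f\in H^2$ satisfies $\delta|f((1-\delta)\lambda)|\le\sqrt\delta\|f\|$. Use (R3) with $\delta=1/(\eta n)$. ∎

## 5 Main results

Our first result concerns one frequency $\lambda=\lambda_n\in\mathbb T$.

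**Theorem 2.** *Assume (1). If $n|\operatorname{Im}\lambda|\to\infty$, put $\iota=1$ and let $E\subset\mathbb C$ be a Borel set. If $\lambda=\pm1$, put $\iota=1/2$ and let $E\subset\mathbb R$ be a Borel set, with interior taken in $\mathbb R$. Then every limit point of*
$$-\frac{\tau(\lambda)}N\log\mathbb P\big(F(\lambda)\in E\big)$$
*lies between $\iota\inf_{\overline E}\mathcal I$ and $\iota\inf_{E^\circ}\mathcal I$.*

*Proof.* We compare the random form with its mean under another law. A *model* is a pair $(\phi,\mu)$ with $0\le\phi\in L^1$ and $\mu\in L^2$. For $f\in\mathcal P_k$, its forms are
$$\mathcal Q_{\phi,\mu}(f,g,g')=\int|f|^2\phi+\|f\mu+g+g'\|^2,\qquad q_{\phi,\mu}(f)=\int|f|^2\phi+\|P_W(f\mu)\|^2 .$$
Its fit is $F_{\phi,\mu}$, and its *cost* is $\mathcal D=\|\mu\|^2+\int\psi(\phi)$, where $\psi(t)=t-1-\log t$. The model is *real* if $\phi(\bar z)=\phi(z)$ and $\mu(\bar z)=\overline{\mu(z)}$.

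A law $\nu$ of the noise defines the real model $\phi_\nu(z)=\operatorname{Var}_\nu x(z)$, $\mu_\nu=\mathbb E_\nu x$. By (3) and Proposition 9,
$$\mathbb E_\nu\mathcal Q=\mathcal Q_{\phi_\nu,\mu_\nu},\qquad \mathcal D(\phi_\nu,\mu_\nu)\le2\,\mathrm{KL}(\nu\|\mathbb P)/S. \tag{4}$$
We need four lemmas.

**Lemma 3.** *W.o.p., $\|\mathsf H\|_\infty\le C$, and on $\mathcal K$ and every $\mathcal P_k$ we have $cI\preceq\mathbb G\preceq CI$ and $q$ is regular. Moreover, $q(F)=1+o(1)$.*

**Lemma 4.** *On the event of Lemma 3, if $k=\tau(\lambda)+o(n)$, then $F(\lambda)=F_k(\lambda)+o(1)$.*

**Lemma 5.** *For models of cost $O(1/n)$ the following hold.*

*(a) The form $q_{\phi,\mu}$ is regular, and $c\|v\|^2\le\mathcal Q_{\phi,\mu}(v)\le C\|v\|^2$.*

*(b) Suppose that for each fixed $R$, on the arc $|z-\lambda|\le R/n$, we have $\sup|\phi-\phi'|\to0$ and eventually $\mu=\mu'$. Then $F_{\phi,\mu}(\lambda)-F_{\phi',\mu'}(\lambda)\to0$.*

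*(c) $\mathcal I(F_{\phi,\mu}(\lambda))\le k\mathcal D+o(1)$.*

**Lemma 6.** *For each $\xi\in\mathbb C$ there are models with $F_{\phi,\mu}(\lambda)\to\xi$ and $k\mathcal D\to\mathcal I(\xi)$, such that $c\le\phi\le C$ and $\phi$ is $Cn$-Lipschitz. They can be chosen real if $\xi$ and $\lambda$ are real.*

Let $\mathcal G$ be the event of Lemma 3, with $\gamma$ so large that its complement is negligible at the exponents considered. By Lemma 4 we may work with $F_k$, where $k=\lfloor\tau(\lambda)\rfloor$. Note that $S/k\sim N/\tau(\lambda)$.

*Upper bound.* It suffices to show, for $r>0$, that
$$\mathbb P\big(F_k(\lambda)\notin\Omega(r)\big)\le\exp\big[-(\iota r^2-o(1))S/k\big]. \tag{5}$$
The argument will also give (5) with $\iota=1/2$ for every sequence $\lambda$. On $\mathcal G$, consider
$$v=n^{-1/2}\mathbb G^{-1}\kappa_\lambda=n^{-1/2}\big(K_\lambda,\,-P_{>T}(x^+K_\lambda),\,-P_{\le0}(x^-K_\lambda)\big).$$
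The functions $K_\lambda$ and $x^\pm K_\lambda$ obey the bound in (R2), and their coefficients lie in fixed intervals of length $2m$. After division by $\sqrt n$, their normalized samples at $\lambda e^{i\pi l/m}$, $-m<l\le m$, are isometric coordinates bounded by $C/(1+|l|)$. These bounds define a compact subset of $\ell^2$. So $\mathcal G\cap\{F_k(\lambda)\notin\Omega(r)\}$ splits into at most $C(\eta)$ events, on each of which $v$ stays within $\eta$ of a fixed vector $v_0$.

Suppose that, for some $r_1<r$ and infinitely many $n$, one such event $\mathcal E$ has probability at least $\exp(-\iota r_1^2S/k)$. Let $\nu=\mathbb P(\cdot\,|\,\mathcal E)$. Then $\mathrm{KL}(\nu\|\mathbb P)=-\log\mathbb P(\mathcal E)$, so (4) gives $k\mathcal D\le2\iota r_1^2$.

On $\mathcal E$ we have $\|\mathbb Gv_0-n^{-1/2}\kappa_\lambda\|\le C\eta$. By averaging, the same holds for $\mathbb E_\nu\mathbb G$. Lemma 5(a) and Proposition 1 now give
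$$|F_k(\lambda)-F_{\phi_\nu,\mu_\nu}(\lambda)|\le C\sqrt\eta+o(1)\quad\text{on }\mathcal E .$$
If $\iota=1$, replace the model by $(1,0)$ on the upper or lower half of $\mathbb T$, whichever does not contain $\lambda$. This halves the cost and, by Lemma 5(b), changes the fit at $\lambda$ by $o(1)$. In both cases Lemma 5(c) places $F_{\phi_\nu,\mu_\nu}(\lambda)$ within $o(1)$ of $\Omega(r_1)$. For small $\eta$ this contradicts $F_k(\lambda)\notin\Omega(r)$, which proves (5).

*Lower bound.* Fix $\xi$ and take the model of Lemma 6. If $\lambda=\pm1$, let $U=\mathbb T$. Otherwise, choose an arc centered at $\lambda$ that avoids $\pm1$ and has length $\gg1/n$, and let $U$ be its union with its mirror image. Keep the model on the arc, reflect it to the mirror image, and set it to $(1,0)$ outside $U$. In both cases we obtain a real model $(\phi,\mu)$ with $k\mathcal D\le2\iota\mathcal I(\xi)+o(1)$. Its fit at $\lambda$ tends to $\xi$ by Lemma 5(b).

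Let $X=P_{(-m,T]}1_U$. Let $\nu$ be the Gaussian law of $(e_t)_{t\in\mathbb Z}$ with mean $\sqrt S\mu$ and covariance $\Sigma=I+X^*(\phi-1)X$. Then $cI\preceq\Sigma\preceq CI$. The likelihood ratio $\ell=d\nu/d\mathbb P$ depends only on the noise coordinates in a finite-dimensional subspace of $L^2(U)$.

A unit eigenvector $u$ of $\Sigma$ has eigenvalue $\int\phi|Xu|^2+1-\|Xu\|^2$. Convexity of $\psi$ gives $\operatorname{tr}\psi(\Sigma)\le\operatorname{tr}X^*\psi(\phi)X\le S\int\psi(\phi)$, and hence $\mathrm{KL}(\nu\|\mathbb P)\le S\mathcal D/2$. Also $\operatorname{Var}_\nu\log\ell\le C\,\mathrm{KL}(\nu\|\mathbb P)=O(L)$. So, for fixed $\eta>0$, the event
$$\mathcal B=\{\log\ell\le(\iota\mathcal I(\xi)+\eta)S/k\}$$
satisfies $\nu(\mathcal B)\to1$.

Write $x(z)=\langle e,d_z\rangle$, where $|d_z|^2$ is a Fejér kernel of width $1/S\ll1/n$. For $|z-\lambda|\le R/n$ we have $\|Xd_z-d_z\|\to0$, so $\phi_\nu(z)=\phi(z)+o(1)$ uniformly there. Replacing $\mu_\nu=P_{(-m,T]}\mu$ by $\mu$ does not change $q_{\phi_\nu,\mu_\nu}$. Thus (4) and Lemma 5(b) give $F_{\phi_\nu,\mu_\nu}(\lambda)\to\xi$.

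Under $\nu$, every entry of $\mathsf H(z)$ has variance $O(1/L)$. For $h(z)$ this holds because its matrix, as a quadratic form in $e$, has norm and squared Frobenius norm $O(1/L)$, while $\|\mathbb E_\nu e\|^2=O(L)$. Put $\bar v=n^{-1/2}(\mathbb E_\nu\mathbb G)^{-1}\kappa_\lambda$. By Markov's inequality,
$$\mathcal A=\{\|(\mathbb G-\mathbb E_\nu\mathbb G)\bar v\|\le L^{-1/4}\}$$
satisfies $\nu(\mathcal A)\to1$. On $\mathcal A\cap\mathcal G$ we have $\|v-\bar v\|\to0$, so $F_k(\lambda)\to\xi$ by Proposition 1. Finally,
$$\mathbb P(\mathcal A)\ge e^{-(\iota\mathcal I(\xi)+\eta)S/k}\,\nu(\mathcal A\cap\mathcal B).$$
Since $\eta$ is arbitrary, the lower bound follows. ∎

Near $\xi=1$ we have $\mathcal I(\xi)\sim|\xi-1|^2$, which agrees with the classical variance $\tau(\lambda)/N$. We now consider all frequencies together.

**Theorem 7.** *Assume (1) and $(\max_{\mathbb T}\tau)\log n/N\to r^2\in(0,\infty)$. Then the curve $F(\mathbb T)$ converges in probability, in Hausdorff distance, to $\Omega(r)$.*

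*Proof.* On $\mathcal G$ the function $F$ is $Cn$-Lipschitz, by (R1), (2) and Bernstein's inequality. It therefore suffices to confine $F$ on a grid of mesh $1/(n\log n)$. Fix $r'>r$. Since (5) holds along every admissible sequence $\lambda$, it holds uniformly.

By (5) and Lemma 4, a grid point with $|\operatorname{Im}\lambda|\ge(\log n)/n$ is mapped outside $\Omega(r')$ with probability at most $n^{-(r'/r)^2+o(1)}$. For each of the other $O(\log^2n)$ points, the probability is at most $n^{-1/2}$. A union bound confines the curve to any neighborhood of $\Omega(r)$.

Conversely, fix $\xi$ with $\mathcal I(\xi)<r^2$, and let $k=\lfloor\max\tau\rfloor$. Choose $M=\lfloor n/\log^2n\rfloor$ disjoint arcs of length $(\log n)/n$ in the open upper half of $\mathbb T$, all within $o(1)$ of a maximizer of $\tau$. Their centers satisfy $\tau(\lambda_j)=k+o(n)$.

The preceding construction gives $\nu_j,\ell_j,\mathcal A_j,\mathcal B_j$ for each arc. The spaces $L^2(U_j)$ are orthogonal, so the $\ell_j$ are independent under $\mathbb P$. For $Z=M^{-1}\sum_j\ell_j1_{\mathcal B_j}$ and small $\eta$,
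$$\mathbb EZ\to1,\qquad \operatorname{Var}Z\le M^{-1}n^{(\mathcal I(\xi)+\eta)/r^2+o(1)}\to0 .$$
Therefore
$$\mathbb P\Big(\bigcup_j\mathcal A_j\Big)\ge M^{-1}\sum_j\nu_j(\mathcal A_j\cap\mathcal B_j)-\mathbb E|Z-1|\to1 .$$
On $\mathcal A_j\cap\mathcal G$, Lemma 4 gives $F(\lambda_j)=\xi+o(1)$. Such points $\xi$ are dense in $\Omega(r)$, so a finite net completes the proof. ∎

Let $\Psi=\sigma^2/|a|^2$ be the spectrum and $\hat\Psi=\hat\sigma^2/|\hat a|^2$ its estimate, where $\hat\sigma^2$ is the mean squared residual.

**Corollary 8.** *In the setting of Theorem 2, for every fixed $\varepsilon>0$,*
$$\mathbb P\Big(\Big|\sum_j\lambda^j(\hat\theta_j-\theta_j)\Big|>\varepsilon|a(\lambda)|\Big)=\exp\Big[-(\iota+o(1))\frac N{\tau(\lambda)}\log^2(1+\varepsilon)\Big].$$
*In the setting of Theorem 7, we have in probability $\|F-1\|_\infty\to e^r-1$, $\min_{\mathbb T}\hat\Psi/\Psi\to e^{-2r}$, and*
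$$\max_{\mathbb T}\frac{\hat\Psi}\Psi\to\begin{cases}e^{2r},&r\le1,\\ e^{2v\cot v}/\cos^2v,&1<r<\pi/2,\\ \infty,&r\ge\pi/2,\end{cases}$$
*where $v\in(0,\pi/2)$ solves $v=r\sin v$.*

The proof is in Appendix B.

## 6 Proof of Lemma 3

The main task is (R3). We approach the circle through about $\log n$ dyadic scales. An error of order $1/L$ per scale would be too large, so we compute that term and show that it cancels.

**Step 1: a Christoffel–Darboux identity.** Suppose $cI\preceq\mathbb G\preceq CI$. Consider the pairs of vectors
$$E_+=[(1,0,0),\,(0,z^{T+1},0)],\qquad E_-=[(\Theta/z,0,0),\,(0,0,1)].$$
Multiplication by $z$ maps $\mathcal H\ominus E_-$ onto $\mathcal H\ominus E_+$ and preserves $\mathcal Q$. The $\mathcal Q$-orthogonal complements of these spaces have the $\mathcal Q$-orthonormal bases
$$\mathbf B=\mathbb G^{-1}E_-(E_-^*\mathbb G^{-1}E_-)^{-1/2},\qquad \mathbf A=\mathbb G^{-1}E_+(E_+^*\mathbb G^{-1}E_+)^{-1/2},$$
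respectively. With $\mathbf 1=(1,0,0)$ we have $\mathbb G^{-1}\mathbf 1=\mathbf A\mathbf A^*\mathbf 1$, so
$$F(\lambda)=\kappa_\lambda^*\mathbf A\mathbf A^*\mathbf 1/|\mathbf A^*\mathbf 1|^2,\qquad q(F)=|\mathbf A^*\mathbf 1|^{-2}. \tag{6}$$

Say that $u\in\mathcal H$ has *ratio* $\chi$ if $u^*(zv)=\chi\,u^*v$ for all $v\in\mathcal H\ominus E_-$. For example, $\kappa_\zeta$ has ratio $\zeta$. Define the row vector $\Phi(u)=(u^*\mathbf A,\chi u^*\mathbf B)$, and let $J=\operatorname{diag}(1,1,-1,-1)$.

Let $(v_i)$ be a $\mathcal Q$-orthonormal basis of $\mathcal H\ominus E_-$. Expanding $u^*\mathbb G^{-1}u'$ in the two bases $\{v_i\}\cup\mathbf B$ and $\{zv_i\}\cup\mathbf A$ gives
$$(1-\chi\overline{\chi'})\,u^*\mathbb G^{-1}u'=\Phi(u)J\Phi(u')^*. \tag{7}$$
Since $K_\lambda(z)=\kappa_z^*\mathbb G^{-1}\kappa_\lambda$, equations (6) and (7) yield (R1)–(R3) and $q(F)\to1$ once we know that
$$\mathbf A=E_++o(1),\qquad |\Phi(\kappa_\lambda)|\le C,\qquad \Phi(\kappa_{(1-\delta)\lambda})=(1,0,0,0)+O((n\delta)^{-1/2})+o(1). \tag{8}$$

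**Step 2: conditioning.** We have $\mathbb E\mathsf H=0$. For $\|\beta\|=1$, the quadratic form $\langle h,\beta\rangle$ has Frobenius norm $O(S^{-1/2})$ and operator norm $O(\sqrt n/S)$. The other entries of $\mathsf H$ are Gaussian. By the Hanson–Wright inequality, for every fixed matrix function $\beta$,
$$|\langle\mathsf H,\beta\rangle|\le Cn^{-1/2}\|\beta\|\quad\text{w.o.p.} \tag{9}$$
Applying this to point evaluations on a grid gives $\|\mathsf H\|_\infty\le C$. Hence $\|fx\|\le C\|f\|$ on $\mathcal P_m$.

For the lower bound, put $\tilde x_t=\sin(\pi t/T)x_t$. For $f\in\mathcal P_m$,
$$(f\tilde x)_t=\sin(\pi t/T)(f^cx)_t-\cos(\pi t/T)(f^sx)_t,$$
where $f^c_j=f_j\cos(\pi j/T)$ and $f^s_j=f_j\sin(\pi j/T)$. Both $\|f^c-f\|$ and $\|f^s\|$ are $O(\|f\|/L)$, and the sine is $O(1/L)$ on the part of the support outside $W$. Thus $\|f\tilde x\|\le q(f)^{1/2}+C\|f\|/L$.

Split $\mathbb T$ into $100m$ equal arcs. The average $Y$ of $|\tilde x|^2$ on one arc is a nonnegative Gaussian quadratic form with trace at least $1/3$ and norm at most $C/L$. Hence
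$$\mathbb P(Y\le\epsilon)\le e^L\,\mathbb Ee^{-LY/\epsilon}\le e^L(1+c/\epsilon)^{-cL}.$$
So w.o.p. all these averages exceed a constant $\epsilon$. By Bernstein's inequality, $|f|$ differs in $L^2$ from its arcwise minimum by at most $(2\pi/100)\|f\|$. Thus $\|f\tilde x\|^2\ge\epsilon\|f\|^2/2$, and $q(f)\ge c\|f\|^2$. With (2) and (3), this gives $cI\preceq\mathbb G\preceq CI$.

**Step 3: one scale.** Let $\zeta=(1-\delta)\lambda$ with $1/n\le\delta\le1/2$. Define
$$u_1=(\kappa_\zeta,0,0),\quad u_2=\Big(0,\frac{z^{T+1}}{1-\bar\zeta z},0\Big),\quad u_3=\Big(\zeta\frac{\Theta-\Theta(\zeta)}{z-\zeta},0,0\Big),\quad u_4=\Big(0,0,\frac{\zeta z}{z-\zeta}\Big).$$
Applied to $(f,g,g')$, the first two evaluate $f$ and $z^{-T-1}g$ at $\zeta$. The last two evaluate $f/\Theta$ and $g'/z$ at $1/\bar\zeta$. Their ratios are therefore $\zeta,\zeta,1/\bar\zeta,1/\bar\zeta$. On $\mathbb T$, each satisfies $|u_i|\le2/|z-\zeta|$.

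Let $u=\sqrt\delta\,u_i$ and $u'=\sqrt\delta\,u_j$, each taken at depth $\delta$ or $\delta/2$. They have $L^2$ norm $O(1)$ and supremum norm $O(\delta^{-1/2})$. We claim that w.o.p.
$$u^*\mathbb G^{-1}u'=(1+d_i)\,u^*u'+O(\epsilon_\delta),\qquad \epsilon_\delta=(n\delta)^{-1/2}+L^{-3/2}+\sqrt\delta/L, \tag{10}$$
where $d_2=d_4=(\tau(\lambda)+1)/S$ and $d_1=d_3=d_2+m/S$. To prove this, we use
$$\mathbb G^{-1}=I-\mathbb H+\mathbb H^2-\mathbb H\,\mathbb G^{-1}\mathbb H^2 .$$

*Means.* Since $\mathbb E|\mathsf H(z)|^2\le C/L$, we have $\mathbb E\|\mathbb Hu\|^2\le C/L$. Hypercontractivity gives
$$\mathbb E\|\mathbb H^2u'\|^2\le\int\mathbb E\big[|\mathsf H|^2|\mathbb Hu'|^2\big]\le C/L^2 .$$
Let $\Pi_0$ project onto $\mathcal K$, and identify $u,u'$ with their nonzero components. Parseval's identity, applied to an orthonormal basis of $\mathcal K$, gives
$$\sum_{l\in\mathbb Z}\langle\Pi_0z^lu',\Pi_0z^lu\rangle=\int u'\bar u\,(\tau+1)=(\tau(\lambda)+1)\,u^*u'+O(n\sqrt\delta) \tag{11}$$
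when $u,u'$ lie in the same block. Here we used $|z-\lambda||u(z)|\le C\sqrt\delta$. Likewise, since $|\kappa_z(\bar z)|\le\min\{Cn,2/|1-z^2|\}$,
$$\Big|\sum_{l\in\mathbb Z}\langle\Pi_0z^lu',\Pi_0z^{-l}u\rangle\Big|\le\int|u'(z)u(\bar z)\kappa_z(\bar z)|\le C\sqrt{n/\delta}. \tag{12}$$
We now compute $\mathbb E\langle\mathbb Hu',\mathbb Hu\rangle$ by blocks.

- *Both vectors in the first block.* For $|l|,|l'|\le m$ we have $\operatorname{Cov}(h_l,h_{l'})=(S-|l|)S^{-2}(1_{l=l'}+1_{l=-l'})$. So $h$ contributes $S^{-1}$ times the sums in (11) and (12), up to $O(L^{-2})$ and exponentially small tails. The entries $x^\pm$ contribute $S^{-1}\sum_lu'_l\bar u_l\,[\min(l,m)+(m-l)_+]=(m/S)\,u^*u'$.
- *Both in the second block, or both in the third.* We get $S^{-1}$ times the sum in (11), restricted to those $l$ with $-l$ in the support of $x^\pm$. The omitted terms total $O(1/\delta)$, by (2) and the geometric decay of the coefficients of $u_2$ and $u_4$.
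- *Different blocks.* The mean is zero, by parity or by independence of $x^+$ and $x^-$.

Hence $\mathbb E\,u^*\mathbb H^2u'=d_i\,u^*u'+O(\epsilon_\delta)$.

*Fluctuations.* Apart from an exponentially small tail, each component of $\mathbb Hu'$ has its coefficients in a fixed interval of length $m$. Its value at a point is then a linear functional of $\mathsf H$ of norm $O(\sqrt{n/\delta})$. By (9) on a grid, $\|\mathbb Hu'\|_\infty\le C\delta^{-1/2}$ w.o.p.

Consider two outcomes $x,x'$ that satisfy this bound and $\|\mathsf H\|_\infty\le C$. We have $|x|^2-|x'|^2=\bar x(x-x')+x'\overline{(x-x')}$. By duality with $\|fx\|\le C\|f\|$, it follows that $\|\mathsf H-\mathsf H'\|\le C\|x-x'\|$. Moreover,
$$\|(\mathbb H-\mathbb H')v\|\le\|\mathsf H-\mathsf H'\|\,\|v\|_\infty,\qquad \mathbb H^2-\mathbb H'^2=\mathbb H(\mathbb H-\mathbb H')+(\mathbb H-\mathbb H')\mathbb H'.$$
So on this event the four quantities $u^*\mathbb Hu'$, $u^*\mathbb H^2u'$, $\|\mathbb Hu\|$ and $\|\mathbb H^2u'\|$ are $C(S\delta)^{-1/2}$-Lipschitz functions of $e$.

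Extend them to globally Lipschitz functions and apply Gaussian concentration. Each quantity is w.o.p. within $C(n\delta)^{-1/2}$ of a constant. Their second moments are bounded, so the constant may be replaced by the mean at an extra cost $O(e^{-L})$. In particular, the remainder $u^*\mathbb H\,\mathbb G^{-1}\mathbb H^2u'$ is $O(L^{-3/2}+(n\delta)^{-1/2})$. This proves (10). A polynomial grid makes it uniform in $\lambda$ and $\delta$.

**Step 4: all scales.** Let $\Phi_\delta$ be the $4\times4$ matrix with rows $\Phi(u_i)$. If $\mathbb G$ were the identity, this matrix would be $I+O(|\Theta(\zeta)|)=I+O(e^{-cn\delta})$. The prefactors in (7) are $O(\delta)$. Applying (7) to both $\mathbb G$ and $I$, and using (10), we get for $\delta'\in\{\delta,\delta/2\}$
$$\Phi_{\delta'}J\Phi_\delta^*=\operatorname{diag}(1+d_i)\,J+O(\epsilon_\delta).$$
When $n\delta$ exceeds a large constant, it follows that
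$$\Phi_{\delta/2}=(\Phi_{\delta/2}J\Phi_\delta^*)(\Phi_\delta J\Phi_\delta^*)^{-1}\Phi_\delta=(I+O(\epsilon_\delta))\,\Phi_\delta .$$

The vectors in $E_\pm$ have supremum norm one, so the argument of Step 3 gives $\|\mathbb HE_\pm\|=o(1)$. Hence $\mathbf A=E_++o(1)$, $\mathbf B=E_-+o(1)$, and $\Phi_\delta=I+o(1)$ for $1/4\le\delta\le1/2$. Multiplying over dyadic scales, and using $L^{-3/2}\log n\to0$, gives
$$\Phi_\delta=I+O((n\delta)^{-1/2})+o(1).$$
Finally, take $n\delta$ to be a large constant. Then (7) gives $|\Phi(\kappa_\lambda)J\Phi_\delta^*|\le C$, and so $|\Phi(\kappa_\lambda)|\le C$. This proves (8). A union bound over $k$ completes the proof. ∎

## 7 Discussion and conclusions

At the level of exponents, learning the frequency response at $\lambda$ is as hard as fitting a model of order $\tau(\lambda)$ to white noise. Since $\int\tau=n$, white noise is the easiest process to learn uniformly. For $a=(1-pz)^n$ with $0<p<1$, the same uniform relative accuracy takes $(1+p)/(1-p)$ times as many samples. This process has exponentially large variance, so the bound of González and Rojas (2020) is informative for it only when $N$ is exponential in $n$.

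The convex hull comes from the end of the record, which appears as a boundary term in their Lyapunov identity. In the proof of Lemma 5(c), models with $\mu=0$ reach only the set $\{e^s:|s|\le r\}$. This set is convex for $r\le1$. For $r>1$, a transient in the last samples fills in its dent, and this produces the higher spurious peaks in Corollary 8.

Our results are asymptotic in $n$ and concern frequency directions, whereas their bound holds for every $N$ and every direction. We also need Gaussian noise and poles bounded away from the circle. Finite-sample constants, and poles that approach the circle, remain open.

## Appendix A. Proofs of Lemmas 4, 5 and 6

Call a bounded sequence $v=v_n$ in $L^2$ *localized* if
$$\lim_{R\to\infty}\limsup_n\|v\,1_{|z-\lambda|>R/n}\|=0 .$$
Multiplication by uniformly bounded functions preserves this property. So does $P_I$, for any interval $I$. Indeed, if $v$ is supported on $|z-\lambda|\le R/n$, the Cauchy integral gives
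$$|P_{\ge0}v(z)|\le C\sqrt{R/n}\,\|v\|/\operatorname{dist}(z,\operatorname{supp}v).$$
The norm of $P_{\ge0}v$ on $|z-\lambda|>R^2/n$ is therefore $O(R^{-1/2}\|v\|)$.

**Proof of Lemma 4.** The phase of $\Theta z^{-k-1}$ has derivative $\tau-k=o(n)$ on each arc $|z-\lambda|\le R/n$. Hence, for localized $v$,
$$\Pi_0v=P_{\ge0}v-\Theta P_{\ge0}(\bar\Theta v)=P_{[0,k]}v+o(1).$$
Let primes refer to $\mathcal P_k$. The explicit kernel formula similarly gives $\|\kappa_\lambda-\kappa'_\lambda\|=o(\sqrt n)$.

On both spaces, $q$ is the form of the bounded operator
$$Gf=(1+h)f-\overline{x^+}P_{>T}(x^+f)-\overline{x^-}P_{\le0}(x^-f),$$
which preserves localization. By (R2), $f=K'_\lambda/\sqrt n$ is localized. So
$$\Pi_0G\Pi_0f=P_{[0,k]}Gf+o(1)=\kappa_\lambda/\sqrt n+o(1).$$
By (R1), $\|K_\lambda-K'_\lambda\|=o(\sqrt n)$, and Proposition 1 applies. The argument holds along any sequence of outcomes and frequencies, so it is uniform. ∎

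**Proof of Lemma 5.** (a) Split according to whether $\phi\le2$. This writes $\phi-1$ as a bounded function of $L^2$ norm $O(n^{-1/2})$ plus a function of $L^1$ norm $O(1/n)$. Also $\|\mu\|=O(n^{-1/2})$, and $\|f\|_\infty^2\le(k+1)\|f\|^2$ on $\mathcal P_k$. These facts give the upper bounds on the forms.

The set $\{\phi<\epsilon\}$ has measure at most $\mathcal D/\psi(\epsilon)$. For a small constant $\epsilon$, this gives $\int|f|^2\phi\ge\epsilon\|f\|^2/2$, and hence the lower bounds.

The same facts show that the operator $\mathbb G$ of $\mathcal Q_{\phi,\mu}$ satisfies $\|(\mathbb G-I)E_\pm\|=O(n^{-1/2})$. Step 1 of Section 6 applies to this form, with $\mathbf A=E_++O(n^{-1/2})$ and $\mathbf B=E_-+O(n^{-1/2})$. Since $\|\kappa_{(1-\delta)\lambda}\|^2\le\min\{k+1,1/\delta\}$, (8) follows.

(b) Let $f=K_\lambda/\sqrt n$ for the first model, and let $f'\in\mathcal P_k$ have norm one. At $(f,f')$, the two forms differ by
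$$\int f\overline{f'}(\phi-\phi')+\langle P_W(f(\mu-\mu')),f'\mu'\rangle+\langle P_W(f\mu),f'(\mu-\mu')\rangle .$$
Off the arc we have $|f|\le C\sqrt n/R$. By the estimates in (a), the first two terms are therefore $O(1/R)+o(1)$. The third is $o(1)$, because $P_W(f\mu)$ is localized, while $f'(\mu-\mu')$ has bounded norm and vanishes on the arc. So the kernels differ by $o(\sqrt n)$, and Proposition 1 applies.

(c) Truncate $\mu$ to $(-k,T]$. This preserves $q_{\phi,\mu}$ and does not increase the cost. Orthogonality now refers to $\mathcal Q_{\phi,\mu}$. Let
$$\mathcal H_j=\mathcal P_j\oplus\ell^2(t>T)\oplus\ell^2(t\le j-k),\qquad -1\le j\le k.$$
We build orthonormal bases $\mathbf A_j$ of $\mathcal H_j\ominus z\mathcal H_{j-1}$ and $\mathbf B_j$ of $\mathcal H_j\ominus\mathcal H_{j-1}$. The three blocks of $\mathcal H_0$ are orthogonal. So, with $s_0=\int\phi+\|\mu\|^2=1+o(1)$, we start from
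$$\mathbf A_0=[s_0^{-1/2}\mathbf 1,(0,z^{T+1},0)],\qquad \mathbf B_0=[s_0^{-1/2}\mathbf 1,(0,0,z^{-k})].$$
Put $R_j=(z\mathbf B_j)^*\mathbb G\mathbf A_j$. Gram–Schmidt gives
$$\mathbf A_{j+1}=(\mathbf A_j-z\mathbf B_jR_j)(I-R_j^*R_j)^{-1/2},\qquad \mathbf B_{j+1}=(z\mathbf B_j-\mathbf A_jR_j^*)(I-R_jR_j^*)^{-1/2}. \tag{13}$$
Direct multiplication shows that, pointwise in $z$,
$$\mathbf A_{j+1}\mathbf A_{j+1}^*-\mathbf B_{j+1}\mathbf B_{j+1}^*=\mathbf A_j\mathbf A_j^*-|z|^2\mathbf B_j\mathbf B_j^*. \tag{14}$$

*The cost controls the $R_j$.* We have $E_+^*\mathbf A_{j+1}=E_+^*\mathbf A_j(I-R_j^*R_j)^{-1/2}$. So the Gram matrix $\Gamma$ of $V=\mathbf A_k(E_+^*\mathbf A_k)^{-1}$ has determinant $s_0\prod_j\det(I-R_j^*R_j)$. By (a), $V=E_++O(n^{-1/2})$. Hence $\Gamma=I+o(1)$, and unit vectors $(f,g,g')$ in the span of $V$ satisfy $\|f\|_\infty\le C$.

By the pigeonhole principle, some $t_0\in[0,T-k]$ has $\|P_{(t_0,t_0+k]}\mu\|^2=o(1/n)$. With $\tilde\mu=P_{>t_0}\mu$, these unit vectors satisfy
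$$\mathcal Q_{\phi,\mu}(f,g,g')\ge\int\big(|f|^2\phi+|f\tilde\mu+g|^2\big)-o(1/n).$$
Thus $\Gamma\succeq\int\mathsf V^*\mathsf W\mathsf V-o(1/n)I$. Here $\mathsf W$ is the $2\times2$ weight of the integrand, with $\det\mathsf W=\phi$. The matrix $\mathsf V$ has the columns $(f,z^{-T-1}g)$ of $V$; it is analytic and $\mathsf V(0)=I$.

Concavity of $\log\det$, together with $\int\log|\det\mathsf V|\ge0$, gives $\log\det\Gamma\ge\int\log\phi-o(1/n)$. Therefore
$$\sum_j\|R_j\|_F^2\le\log s_0-\int\log\phi+o(1/n)\le\mathcal D+o(1/n). \tag{15}$$

*The $R_j$ control the fit.* Put $\alpha_j=\kappa_\lambda^*\mathbf A_j$ and $\beta_j=\kappa_\lambda^*\mathbf B_j$, which are vectors in $\mathbb C^2$. By (14), $|\alpha_j|=|\beta_j|$. By (13),
$$|\alpha_{j+1}-\alpha_j|\le\big(\|R_j\|+C\|R_j\|^2\big)|\alpha_j| .$$
By (15) and Cauchy–Schwarz, the polygon $(\alpha_j)$ has length at most $\sqrt{k\mathcal D}+o(1)$ in the metric $|d\alpha|/|\alpha|$. It starts at $(1,0)+o(1)$. Also $E_+^*\mathbf A_k=I+o(1)$, so by (6) the first coordinate of $\alpha_k$ is $F_{\phi,\mu}(\lambda)+o(1)$.

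With this metric, $\mathbb C^2\setminus\{0\}$ is the cylinder $\mathbb R\times\mathbb S^3$. The first coordinates of its ball of radius $r$ about $(1,0)$ form the set
$$\{\operatorname{Re}e^s+it\operatorname{Im}e^s:\ |s|\le r,\ -1\le t\le1\}. \tag{16}$$
Appendix B shows that this set equals $\Omega(r)$. ∎

**Proof of Lemma 6.** Write $\xi$ as in (16), with $|s|^2=\mathcal I(\xi)$, and with $t=0$ if $\xi$ is real. The path
$$\alpha(u)=\big(\operatorname{Re}e^{us}+it\operatorname{Im}e^{us},\ \sqrt{1-t^2}\,\operatorname{Im}e^{us}\big),\qquad0\le u\le1,$$
satisfies $|\alpha'|/|\alpha|=|s|$.

Run (13) for $2\times2$ polynomials $\mathbf A_j$ and $2\times1$ polynomials $\mathbf B_j$, starting from $\mathbf A_0=I$ and $\mathbf B_0=(1,0)^\top$. Let $\alpha_j,\beta_j$ be their first rows at $\lambda$, and choose $R_j=-\alpha'(j/k)/(k\lambda\beta_j)$. Since $|\beta_j|=|\alpha_j|$, induction gives
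$$\alpha_j=\alpha(j/k)+O(1/k),\qquad |R_j|=(|s|+o(1))/k .$$

Write $\mathbf B_k=(b,\tilde b)^\top$; the recursion gives $\deg\tilde b<k$. Identity (14) has three consequences.

- For $|z|\le1$ we have $\mathbf A_j\mathbf A_j^*\succeq\mathbf B_j\mathbf B_j^*$. By induction in (13), $\mathbf A_j$ is invertible there.
- For $|z|\ge1$, the first row of $\mathbf B_j$ is at least as long as that of $\mathbf A_j$. By (13), $c|z|^k\le|b(z)|\le C|z|^k$ there.
- On $\mathbb T$ we have $\mathbf A_k\mathbf A_k^*=\mathbf B_k\mathbf B_k^*+\operatorname{diag}(0,1)$.

Put $\phi=|b|^{-2}$ and $\mu=-z^{T+1}\tilde b/b$. Then $c\le\phi\le C$, and $\phi$ is $Cn$-Lipschitz by Bernstein's inequality. The model is real when $\xi$ and $\lambda$ are real. For $v=(f,g)^\top\in H^2\oplus H^2$, the third consequence gives
$$\|v\|_\circ^2:=\|\mathbf A_k^{-1}v\|^2=\|f/b\|^2+\|f\mu+z^{T+1}g\|^2. \tag{17}$$

*The cost.* Let $\mathcal M_j=\mathcal P_j\oplus H^2$. We claim that, in this norm, $\mathbf A_j$ is orthonormal and orthogonal to $z\mathcal M_{j-1}$, while $\mathbf B_j$ is a unit vector orthogonal to $\mathcal M_{j-1}$. For $j=k$ this follows from the two expressions in (17), since $\langle v,\mathbf B_k\rangle_\circ=\int f/b$.

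The orthogonality passes from $j+1$ to $j$, because $\mathbf A_j$ and $z\mathbf B_j$ are linear combinations of $\mathbf A_{j+1}$ and $\mathbf B_{j+1}$. The normalization passes down by $\mathbf A_{j+1}\perp z\mathbf B_j$ and the identities
$$\mathbf B_{j+1}=(1-|R_j|^2)^{1/2}z\mathbf B_j-\mathbf A_{j+1}R_j^*,\qquad \mathbf A_j=\mathbf A_{j+1}(I-R_j^*R_j)^{1/2}+z\mathbf B_jR_j .$$
At $j=0$ we obtain $\int\phi+\|\mu\|^2=1$. The zeros of $b$ lie in the disc, so Jensen's formula gives
$$\mathcal D=2\int\log|b|=-\sum_j\log(1-|R_j|^2)=(\mathcal I(\xi)+o(1))/k .$$

*The fit.* Minimize (17) subject to $f(0)=1$. At the minimum, $\mathbf A_k^{-1}v$ is constant. Since $\mathbf A_k(0)=I+O(1/k)$, the minimizer $f^\circ\in\mathcal P_k$ satisfies $f^\circ(\lambda)\to\xi$.

Minimizing (17) over $g$ alone gives $q_{\phi,\mu}(f)+\|P_{\le0}(f\mu)\|^2$. By Bernstein's inequality,
$$\|P_{\le0}\mu\|\le T^{-1}\|(\tilde b/b)'\|\le C(k/T)\|\mu\|=o(n^{-1/2}).$$
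As $F_{\phi,\mu}$ is bounded, it follows that $q_{\phi,\mu}(f^\circ)\le q_{\phi,\mu}(F_{\phi,\mu})+o(1/n)$. By (R1), $\|f^\circ-F_{\phi,\mu}\|=o(n^{-1/2})$, and so $F_{\phi,\mu}(\lambda)\to\xi$. ∎

## Appendix B. On the limit shape

Let $r>0$. The function $\vartheta+r\sin\vartheta$ is concave on $[0,\pi]$ and equals $\pi$ at $\pi$. Let $\vartheta_*$ be the first point at which it equals $\pi$. It increases on $[0,\vartheta_*]$ and is at least $\pi$ afterwards.

This function is the angle of the normal to the curve $\exp(re^{i\vartheta})$. So the arc $0\le\vartheta\le\vartheta_*$ is the graph of a nonnegative concave function. The region $\Omega'$ between this arc and its mirror image is convex. It is contained in the set (16), which is contained in $\Omega(r)$.

Conversely, fix $0\le\beta<\pi$ and maximize $\operatorname{Re}e^{s-i\beta}$ over $|s|\le r$. Replacing $\operatorname{Im}s$ by $\min\{|\operatorname{Im}s|,\beta\}$ does not decrease the value. So there is a maximizer $s=re^{i\vartheta}$ with $0\le\operatorname{Im}s\le\beta$, and the Lagrange condition reads $\vartheta+r\sin\vartheta=\beta$. Thus $\vartheta<\vartheta_*$ and $e^s\in\Omega'$. By symmetry and continuity, $\Omega'$ and $\Omega(r)$ have the same support function. The three sets therefore coincide.

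**Proof of Corollary 8.** The point of $\Omega(r)$ farthest from $1$, and also from $0$, is $e^r$. Hence $\inf\{\mathcal I(\xi):|\xi-1|>\varepsilon\}=\log^2(1+\varepsilon)$, and the same holds for the closure of this set and for its real points. Theorem 2 gives the first claim.

By convexity and symmetry, the point of $\Omega(r)$ nearest to $0$ is real. Put $v=\pi-\vartheta_*$, so that $v=r\sin v$. The leftmost real point of $\Omega(r)$ is $e^{-r\cos v}\cos v$. For $r\le1$ we have $v=0$. For $r>1$ we have $r\cos v=v\cot v$, and the point is positive exactly when $r<\pi/2$.

Finally, $\hat\Psi/\Psi=(\hat\sigma^2/\sigma^2)|F|^{-2}$, and $\hat\sigma^2/\sigma^2=(S/T)q(F)\to1$ by Lemma 3. Theorem 7 gives the remaining claims. ∎

## Appendix C. Auxiliary results

We use the following standard facts, in which $e$ is a standard Gaussian vector. For the first three, see Vershynin (2018) and Janson (1997).

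- **Hanson–Wright inequality.** With probability at least $1-Ce^{-t}$, $|e^\top Me-\operatorname{tr}M|\le C(\sqrt t\|M\|_F+t\|M\|)$.
- **Gaussian concentration.** A real $\Lambda$-Lipschitz function on a subset extends to the whole space with the same constant. At $e$, the extension is within $\Lambda\sqrt{2t}$ of its mean with probability at least $1-2e^{-t}$.
- **Hypercontractivity.** A vector-valued polynomial $Z$ of degree at most two in $e$ satisfies $\mathbb E|Z|^4\le C(\mathbb E|Z|^2)^2$.
- **Bernstein's inequality.** A trigonometric polynomial of degree $d$ satisfies $\|f'\|\le d\|f\|$ and $\|f'\|_\infty\le d\|f\|_\infty$. In particular, $\|f\|_\infty$ is at most twice the maximum of $|f|$ over $O(d)$ equally spaced points.

**Proposition 9.** *Every law $\nu$ of the noise with finite relative entropy satisfies $\mathcal D(\phi_\nu,\mu_\nu)\le2\,\mathrm{KL}(\nu\|\mathbb P)/S$.*

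*Proof.* Let $\Sigma$ be the covariance of $(e_t)_{-m<t\le T}$ under $\nu$. Relative entropy decreases under taking marginals, and the Gaussian law maximizes entropy for a given mean and covariance. Hence
$$2\,\mathrm{KL}(\nu\|\mathbb P)\ge S\|\mu_\nu\|^2+\operatorname{tr}\psi(\Sigma).$$
We have $\phi_\nu(z)=d_z^*\Sigma d_z$, where the unit vectors $d_z$ satisfy $\int d_zd_z^*=I/S$. Jensen's inequality gives $\int\psi(\phi_\nu)\le\int d_z^*\psi(\Sigma)d_z=\operatorname{tr}\psi(\Sigma)/S$. ∎
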